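\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cen}{\mathsf c}
\newcommand{\rad}{\mathsf r}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Radius of Spatiotemporal Tubes for Differential Drive Systems with Symmetric Convex Velocity Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
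\maketitle

\begin{abstract}
This paper determines how narrow a circular spatiotemporal tube (STT) can be if a differential-drive robot with limited velocities must remain inside it under a bounded drift. The velocity commands may range over any convex body that is symmetric in each input, provided the top speed exceeds the sum of the bounds on the drift and on the speed of the tube centre. For every initial pose we construct a radius and a state feedback that keeps the robot within that distance of the centre. No causal controller that learns the centre as it moves can guarantee a smaller radius for all time. The result persists under input disturbances whose range is a Minkowski summand of the command set. The radius has a closed form for all polygonal limits. For wheel-speed limits, and for separate limits on linear and angular velocity, a law made of two relays attains it from every pose. We also give a sufficient condition for tubes of varying radius, which yields Temporal Reach-Avoid-Stay guarantees under input constraints.
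\end{abstract}

\section{Introduction}

A differential-drive robot cannot move sideways, so it can answer a lateral push only by turning first. Its motors limit how fast it turns, and some position error is therefore unavoidable. This matters in Temporal Reach-Avoid-Stay (T-RAS) tasks, where the robot must pass between moving obstacles and arrive by a deadline: the size of the unavoidable error is the clearance that a plan has to provide.

Several methods bound such errors or enforce safety directly. Robust barrier-function programs can include input limits, and they guarantee safety as long as they remain feasible \cite{singh}. FaSTrack \cite{fastrack} computes a worst-case tracking error by solving a differential game numerically. Captivity-escape games \cite{bohn} replace this computation by the barrier construction of Isaacs \cite{isaacs}, which gives an invariant set that need not be maximal.

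The same question arises in surveillance-evasion games \cite{lewin}. For a robot with wheel-speed limits, tracking an omnidirectional evader at constant and at bounded variable distance is studied in \cite{murrieta,ruiz14}. The closest game-theoretic work is that of Ruiz \cite{ruiz22}, which we describe following its sequel \cite{saavedra}. It treats time-optimal escape of a slower evader from a disc around such a robot, and finds a barrier by Isaacs' method. These analyses concern one particular input set, and we claim no priority for the barrier curves or the critical distance in that case.

The spatiotemporal tube (STT) framework \cite{stt} reduces a T-RAS task to staying in a moving corridor. Das, Basu, Verginis and Jagtap \cite[Theorem~4.1]{source} gave a closed-form funnel controller for keeping a disturbed differential-drive robot in a circular STT. Their law needs no disturbance bound. However, it is defined only while the distance and bearing errors lie in their funnels, and it respects no prescribed input limit. They leave input constraints as future work. Later STT papers handle such constraints for fully actuated Euler--Lagrange systems \cite{lfd}, and by reinforcement learning for differential-drive robots \cite{rl}.

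In this work we replace that sufficient condition by an exact one under input constraints. We allow every convex body of commands that is symmetric in each input, and assume that the robot is faster than the drift and the tube centre combined. There are two contributions.

First, we construct for each initial pose a radius $R$ and a feedback that enforces every tube of constant radius at least $R$. We prove that no causal controller without preview of the centre can guarantee a smaller radius over long horizons (Theorem~\ref{thm:main}). If the inputs are disturbed as well, this converse needs Assumption~\ref{as:sum} below. The minimum of $R$ over all poses is exact even without that assumption. The proof shows that the set of winning initial errors is the union of two convex sets, and that $R$ is found by letting a rotating half-plane push the initial error.

Second, we evaluate $R$ in closed form for every polygon (Lemma~\ref{lem:polygon}). For the two standard actuator models, we show that a relay law that does not depend on the tube radius is optimal from every pose (Theorem~\ref{thm:relay}).

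Four of our tools are classical: control of a look-ahead point \cite{olfati}, extremal aiming at a stable set \cite{ks}, the tangency condition for winning sets \cite{card}, and Moreau's sweeping process \cite{moreau}. We prove the versions that we use.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
We write $\B(\cen,\rad)$ for a closed disc, $e_1,e_2$ for the standard basis of $\R^2$, $Q$ for the closed first quadrant, and $t_+=\max\{t,0\}$. For $y,N\in\R^2$, put $y\times N=y_1N_2-y_2N_1$ and $\hat y=(|y_1|,|y_2|)$. The \emph{mirror image} of $y$ is $(y_1,-y_2)$. A compact convex set $C$ has nearest-point map $\proj_C$ and support function $\sigma_C(N)=\max_{y\in C}N\cdot y$. We use the rotating frame
\[
m_\gamma=(\cos\gamma,\sin\gamma),\qquad n_\gamma=(-\sin\gamma,\cos\gamma).
\]
It satisfies $\frac{d}{d\gamma}m_\gamma=n_\gamma$, $\frac{d}{d\gamma}n_\gamma=-m_\gamma$ and $y\times n_\gamma=m_\gamma\cdot y$. The sign function $\Sgn$ has $\Sgn 0=[-1,1]$.

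\subsection{System Definition}
The position $x\in\R^2$ and the heading $\theta$ obey
\begin{equation}\label{eq:sys}
\dot x=(v+s_v)\,m_\theta+d,\qquad \dot\theta=\omega+s_\omega .
\end{equation}
The command $u=(v,\omega)$ lies in a set $\Ac$. The drift $d$ and the input disturbance $s=(s_v,s_\omega)$ are unknown measurable signals with $\|d\|\le D$ and $s\in\Dc$. State-dependent disturbances are covered by evaluating them along the trajectory. The disturbance model of \cite{source} corresponds to $\Dc=\{0\}\times[-D_\theta,D_\theta]$.

Let $L\ge0$ be the speed allowed for the tube centre. Define
\[
\Ac_0=\{u:u+\Dc\subseteq\Ac\},\qquad \sigma=\sigma_{\Ac_0},\qquad V=\sigma(1,0),\qquad W=L+D .
\]

\begin{assumption}\label{as:main}
The sets $\Ac$ and $\Dc$ are nonempty, compact, convex and symmetric about both axes. The set $\Ac_0$ has nonempty interior, and $0<W<V$.
\end{assumption}

Assumption~\ref{as:main} holds throughout. It makes $\sigma$ a norm that is even in each argument and nondecreasing in its absolute value. Also $\sigma\le\tilde\sigma:=\sigma_\Ac-\sigma_\Dc$. The next assumption is used only where it is named.

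\begin{assumption}\label{as:sum}
$\Ac_0+\Dc=\Ac$, that is, $\sigma=\tilde\sigma$.
\end{assumption}

It holds for every $\Ac$ if $\Dc=\lambda\Ac$ with $0\le\lambda<1$, in particular if the drift is the only disturbance. It also holds in the two standard models.
\begin{itemize}
\item[(W)] \emph{Wheel limits with slip.} For half-axle $b$, the wheel speeds $u_R=v+b\omega$ and $u_L=v-b\omega$ lie in $[-\bar u,\bar u]$, and each is disturbed by at most $\delta$. Then $V=\bar u-\delta$ and $\sigma(A,B)=V\max\{|A|,|B|/b\}$.
\item[(B)] \emph{Box limits with the disturbances of \cite{source}.} Here $|v|\le V$, $|\omega|\le\bar\omega$, $s_v=0$ and $|s_\omega|\le D_\theta$. Then $\sigma(A,B)=V|A|+\Omega|B|$, where $\Omega=\bar\omega-D_\theta$.
\end{itemize}

\subsection{System Specification}
Let $\mathbf X\subseteq\R^2$ be the workspace, $\mathbf U(t)$ the unsafe set, $\mathbf S$ the start set, $\mathbf T$ the target and $t_c$ the deadline.

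\begin{definition}[T-RAS task \cite{source}]
A trajectory starting in $\mathbf S$ fulfils the task if it visits $\mathbf T$ by time $t_c$ and $x(t)\in\mathbf X\setminus\mathbf U(t)$ on $[0,t_c]$.
\end{definition}

Our lower bounds hold for the following class of controllers.

\begin{definition}[Causal controller]
Fix the initial pose and the initial tube centre $\cen(0)$. A causal controller assigns to each signal $(\dot\cen,d,s)$ a nonempty set of measurable $\Ac$-valued commands. If two signals agree on $[0,t]$, each command assigned to one must agree on $[0,t]$ with some command assigned to the other. A guarantee must hold for all assigned commands.
\end{definition}

Such a controller may have memory and may measure the current disturbance. It does not know the future of the centre, which is no restriction when $L=0$.

\begin{problem}\label{prob}
For each initial pose, find the least $\rad$ such that some causal controller guarantees $\|x(t)-\cen(t)\|\le\rad$ for all $t\ge0$, all disturbances and all centres with $\|\dot\cen\|\le L$. Find a state feedback that attains it.
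\end{problem}

\section{Spatiotemporal Tube (STT) and Its Radius}

\begin{definition}[STT]
A family $\Gamma(t)=\B(\cen(t),\rad(t))$ with Lipschitz centre and positive Lipschitz radius is an STT for the task if $\Gamma(0)\subseteq\mathbf S$, $\Gamma(t_c)\subseteq\mathbf T$ and $\Gamma(t)\subseteq\mathbf X\setminus\mathbf U(t)$ on $[0,t_c]$.
\end{definition}

A trajectory that stays in an STT fulfils the task. Such tubes can be synthesized as in \cite[Section~3]{source}, where the user supplies a lower bound on the radius. This section constructs the radius that the actuators require.

\subsection{Construction of the Radius}
Let $z=(p,q)$ be the vector $\cen-x$ in the frame $(m_\theta,n_\theta)$, and let $w$ be $\dot\cen-d$ in the same frame. Then $\dot p=-(v+s_v)+(\omega+s_\omega)q+w_1$ and $\dot q=-(\omega+s_\omega)p+w_2$. Equivalently, for every $N\in\R^2$,
\begin{equation}\label{eq:err}
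N\cdot\dot z=-(N_1,z\times N)\cdot(u+s)+N\cdot w .
\end{equation}
In particular, if $u$ maximizes $(N_1,z\times N)\cdot u$ over $\Ac$, then
\begin{equation}\label{eq:key}
N\cdot\dot z\le\|w\|\,\|N\|-\sigma(N_1,z\times N).
\end{equation}

Put $\beta=\arcsin(W/V)$. For $|\gamma|\le\beta$ define
\[
g(\gamma)=\max\{B:\sigma(\sin\gamma,B)\le W\},\qquad P_\gamma=\{y:m_\gamma\cdot y\ge g(\gamma)\},
\]
and let $\Pi_\gamma y=y+(g(\gamma)-m_\gamma\cdot y)_+m_\gamma$ be the projection onto the half-plane $P_\gamma$. As a function of $\sin\gamma$, $g$ is the upper boundary of a compact convex planar set. It is therefore absolutely continuous. It is also even, and positive on $(-\beta,\beta)$. Since $\sigma$ is convex and $\sigma(\sin\gamma,0)<W$ on that interval,
\begin{equation}\label{eq:g}
\sigma(\sin\gamma,B)\ge W\iff |B|\ge g(\gamma)\qquad(|\gamma|<\beta).
\end{equation}
For $|\sin\gamma|\ge\sin\beta$, the left inequality holds for all $B$. Comparing support functions at the vectors $(\sin\gamma,\rho\cos\gamma)$ now gives
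\begin{equation}\label{eq:ell}
\ell:=\max_{|\gamma|\le\beta}\frac{g(\gamma)}{\cos\gamma}
=\min\bigl\{\rho>0:\{(v,\omega):v^2+\rho^2\omega^2\le W^2\}\subseteq\Ac_0\bigr\}.
\end{equation}
Note that $\ell e_1$ lies in every $P_\gamma$.

We now let $\gamma$ decrease from $\beta$ to $-\beta$, and let $P_\gamma$ push a point.

\begin{lemma}\label{lem:sweep}
For each $z\in Q$ there is a unique absolutely continuous curve $y:[-\beta,\beta]\to\R^2$, called the \emph{sweep} of $z$, such that
\begin{equation}\label{eq:sweep}
y(\beta)=\Pi_\beta z,\qquad y(\gamma)\in P_\gamma,\qquad y'(\gamma)=-\mu(\gamma)m_\gamma\quad\text{a.e.},
\end{equation}
where $\mu\ge0$, and $\mu(\gamma)=0$ whenever $y(\gamma)\notin\partial P_\gamma$. The endpoint $y(-\beta)$ is $1$-Lipschitz in $z$ and continuous in $W$.
\end{lemma}

\begin{proof}
We use Skorokhod's reflection formula. Write $y=\alpha m_\gamma+\eta n_\gamma$, with $\alpha(\beta),\eta(\beta)$ given by $\Pi_\beta z$, and consider
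\begin{gather*}
\eta(\gamma)=\eta(\beta)+\int_\gamma^\beta\alpha,\qquad
\alpha_0(\gamma)=\alpha(\beta)-\int_\gamma^\beta\eta,\\
M(\gamma)=\max_{[\gamma,\beta]}\,(g-\alpha_0)_+,\qquad \alpha=\alpha_0+M .
\end{gather*}
This Volterra system is Lipschitz in the supremum norm, so Picard iteration gives a continuous solution. We have $\alpha\ge g$ and $M(\beta)=0$. The function $M$ is absolutely continuous, nonincreasing, and locally constant where $\alpha>g$. Thus \eqref{eq:sweep} holds with $\mu=-M'$.

Two sweeps satisfy $\frac{d}{d\gamma}\frac12\|y-\tilde y\|^2=\mu\,m_\gamma\cdot(\tilde y-y)+\tilde\mu\,m_\gamma\cdot(y-\tilde y)\ge0$. Since $\Pi_\beta$ is nonexpansive, this gives uniqueness and the Lipschitz bound. After the interval is rescaled to $[-1,1]$, the data of the Volterra system depend continuously on $W$ in the supremum norm. By Gronwall's inequality, so does the solution.
\end{proof}

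For any $z\in\R^2$, let $y$ be the sweep of $\hat z$ and define
\begin{equation}\label{eq:R}
R(z)=\max\{\ell,\ \|y(-\beta)\|\}.
\end{equation}
Theorem~\ref{thm:main} will show that $R$ answers Problem~\ref{prob}. The link to control is the following class of body-fixed sets.

\begin{definition}[Guard set]
A guard set is a compact convex set $C$ that contains $\ell e_1$, equals its mirror image, and has this property: for each $|\gamma|<\beta$, some maximizer of $n_\gamma\cdot y$ over $C$ lies in $P_\gamma$.
\end{definition}

The singleton $\{\ell e_1\}$ is a guard set, and so is the convex hull of two guard sets.

\begin{lemma}\label{lem:guard}
Let $C$ be a guard set.
\begin{itemize}
\item[(a)] If $y$ maximizes $N\cdot y$ over $C$, then $\sigma(N_1,y\times N)\ge W\|N\|$.
\item[(b)] $\Pi_\gamma C\subseteq C$ for all $|\gamma|\le\beta$.
\item[(c)] The sweep of each point of $C\cap Q$ lies in $C$.
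\end{itemize}
\end{lemma}

\begin{proof}
(a) By homogeneity and symmetry, take $N=n_\gamma$ with $|\gamma|\le\pi/2$. Only $|\gamma|<\beta$ needs proof. For $\gamma<\gamma'<\beta$, choose a maximizer $y^*\in P_{\gamma'}$ for $n_{\gamma'}$. Then $(n_{\gamma'}-n_\gamma)\cdot(y^*-y)\ge0$, which says that
\[
m_{(\gamma+\gamma')/2}\cdot y\ \ge\ m_{(\gamma+\gamma')/2}\cdot y^*\ \ge\ g(\gamma')-O(\gamma'-\gamma).
\]
Letting $\gamma'\downarrow\gamma$ gives $y\in P_\gamma$, and \eqref{eq:g} applies.

(b) By compactness, a maximizer $y^*\in P_\gamma$ for $n_\gamma$ exists also when $|\gamma|=\beta$. Mirroring exchanges $\Pi_\gamma$ and $\Pi_{-\gamma}$, so it suffices to treat $y\in C\setminus P_\gamma$ with $y_2\ge0$.

\emph{Case 1: $n_\gamma\cdot(y-\ell e_1)\ge0$.} The segment $[\ell e_1,y^*]$ lies in $C\cap P_\gamma$ and contains a point with the same $n_\gamma$-coordinate as $y$. The point $\Pi_\gamma y$ lies between that point and $y$, so it is in $C$. This case always occurs if $\gamma\ge0$, because $m_\gamma\cdot(y-\ell e_1)<0$ and
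\[
0\le y_2=\cos\gamma\;n_\gamma\cdot(y-\ell e_1)+\sin\gamma\;m_\gamma\cdot(y-\ell e_1).
\]

\emph{Case 2: $n_\gamma\cdot(y-\ell e_1)<0$.} Then $\gamma<0$, and the ray from $y$ in direction $m_\gamma$ meets the first axis at $p_0e_1$, with $y_1\le p_0<\ell$. Both $y_1e_1$ and $\ell e_1$ are in $C$, so $p_0e_1\in C$. If $\Pi_\gamma y\in[y,p_0e_1]$, we are done. Otherwise $\Pi_\gamma y=\Pi_\gamma(p_0e_1)$. This is the mirror image of $\Pi_{-\gamma}(p_0e_1)$, which is in $C$ by Case~1.

(c) By (b), $y(\beta)\in C$. Let $\bar y=\proj_C y(\gamma)$. Then $\bar y\in P_\gamma$, since otherwise $\Pi_\gamma\bar y\in C$ would be strictly closer to $y(\gamma)\in P_\gamma$. Hence
\[
\tfrac{d}{d\gamma}\tfrac12\dist(y(\gamma),C)^2=\mu\,m_\gamma\cdot(\bar y-y(\gamma))\ge0 .
\]
The distance vanishes at $\gamma=\beta$, so it vanishes on $[-\beta,\beta]$.
\end{proof}

For $z\in Q$, let $C(z)$ be the convex hull of $z$, $\ell e_1$, the part of the sweep of $z$ with $y_2\ge0$, and their mirror images.

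\begin{theorem}\label{thm:guard}
For $z\in Q$, the set $C(z)$ is a guard set contained in $\B(0,R(z))$. No guard set containing $z$ lies in a smaller disc about the origin. Moreover, $R$ is $1$-Lipschitz and $R(z)\ge\|z\|$. Within the half-plane $p\ge0$, the sublevel sets of $R$ are convex, and $R$ is nondecreasing along rays from $\ell e_1$.
\end{theorem}

\begin{proof}
We have $\|z\|\le\|\Pi_\beta z\|$ because $m_\beta\cdot z\ge0$. Also $\frac{d}{d\gamma}\frac12\|y\|^2=-\mu g\le0$. Hence $C(z)\subseteq\B(0,R(z))$.

As $\gamma$ decreases, $y_2$ starts nonnegative, is nondecreasing while $\gamma\ge0$, and is nonincreasing afterwards. The retained part of the sweep is therefore $y([\gamma_0,\beta])$ for some $\gamma_0\le0$. Fix $|\gamma|<\beta$. Since
\[
\tfrac{d}{d\gamma'}\,n_\gamma\cdot y(\gamma')=-\mu(\gamma')\sin(\gamma'-\gamma),\qquad |\gamma'-\gamma|<\pi,
\]
the maximum of $n_\gamma\cdot y$ over the retained part is attained at $y(\max\{\gamma,\gamma_0\})$. The point $z$ gives no larger value, as $n_\gamma\cdot m_\beta\ge0$. Neither do the mirror images, as $\cos\gamma>0$.

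If $\gamma\ge\gamma_0$, one of $y(\gamma)$ and $\ell e_1$ is thus a maximizer over $C(z)$, and both lie in $P_\gamma$. If $\gamma<\gamma_0$, then $y(\gamma_0)=p_0e_1$ for some $p_0$, and the sweep is not locally constant at $\gamma_0$. Hence $p_0\cos\gamma_0=g(\gamma_0)$, which gives $p_0\le\ell$. Since $\gamma<0$, the point $\ell e_1$ is a maximizer. So $C(z)$ is a guard set.

Minimality follows from Lemma~\ref{lem:guard}(c), and the Lipschitz bound from Lemma~\ref{lem:sweep}. Taking convex hulls of pairs of guard sets shows that the sublevel sets are convex in $p\ge0$. Monotonicity along rays follows because $R(\ell e_1)=\ell=\min R$.
\end{proof}

\subsection{Closed Form for Polygonal Limits}
Suppose $\Ac_0$ is a polygon. Then $g(\gamma)=\min_i(W+v_i\sin\gamma)/\omega_i$, where $(v_i,\omega_i)$ runs over the vertices with $\omega_i>0$. So $[-\beta,\beta]$ splits into finitely many intervals on which $g(\gamma)=a+k\sin\gamma$ with $a>0$. For $y_1\ge0$ and $\|y\|\ge a$, put
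\[
\gamma_a(y)=\arg y-\arccos\frac{a}{\|y\|},\qquad I_a(y)=\sqrt{\|y\|^2-a^2}+a\gamma_a(y),
\]
with $\arg y\in[-\pi/2,\pi/2]$. At $\gamma=\gamma_a(y)$ we have $m_\gamma\cdot y=a$ and $I_a(y)=n_\gamma\cdot y+a\gamma$. Differentiation gives
\begin{equation}\label{eq:grad}
\nabla I_a(y)=n_{\gamma_a(y)}\qquad(\|y\|>a).
\end{equation}

\begin{lemma}\label{lem:polygon}
Let $g(\gamma)=a+k\sin\gamma$ on $[\gamma_1,\gamma_2]$, with $a>0$, and put $Y=y(\gamma_2)-ke_2$. On this interval the sweep is constant for $\gamma\ge\gamma_a(Y)$, and
\[
y(\gamma)=ke_2+am_\gamma+\bigl(I_a(Y)-a\gamma\bigr)n_\gamma\qquad\text{for }\gamma\le\gamma_a(Y).
\]
\end{lemma}

\begin{proof}
We have $Y_1\ge0$ and $m_{\gamma_2}\cdot Y\ge a$. Hence $\gamma_a(Y)\le\gamma_2$, and $y(\gamma_2)\in P_\gamma$ for $\gamma_a(Y)\le\gamma\le\gamma_2$. The displayed curve equals $y(\gamma_2)$ at $\gamma_a(Y)$ and lies on $\partial P_\gamma$. Its derivative is $-\mu m_\gamma$ with $\mu=I_a(Y)-a\gamma\ge0$. The claim follows from uniqueness.
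\end{proof}

Thus $R$ is obtained by one projection and at most one explicit step per vertex.

In model (W), $g\equiv a:=b\sin\beta$ and $\ell=b\tan\beta$. With $Y=\Pi_\beta\hat z$,
\begin{equation}\label{eq:RW}
R(z)^2=\max\Bigl\{\ell^2,\ a^2+\Bigl(\sqrt{\|Y\|^2-a^2}+a\bigl(\beta+\gamma_a(Y)\bigr)_+\Bigr)^2\Bigr\}.
\end{equation}
In model (B), $\ell=W/\Omega$ and $g(\gamma)=\ell-k|\sin\gamma|$ with $k=V/\Omega$. Put $Y=\hat z$ if $|p|\ge\ell$, and $Y=(\ell,\,I_\ell(\hat z+ke_2)-k)$ otherwise. Then
\begin{equation}\label{eq:RB}
R(z)=\begin{cases}\|Y\|,& m_{-\beta}\cdot Y\ge0,\\ I_\ell(Y-ke_2)+\ell\beta+k\cos\beta,& m_{-\beta}\cdot Y\le0.\end{cases}
\end{equation}

\section{Controller Synthesis}

Let $C$ be a guard set or the negative of one. The proposed law is
\begin{equation}\label{eq:law}
N=z-\proj_C z,\qquad u\in\argmax_{(v,\omega)\in\Ac}\ \bigl[N_1v+(z\times N)\,\omega\bigr].
\end{equation}
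It leaves the command free in the interior of $C$. The set of maximizers is nonempty, compact, convex and upper semicontinuous in $z$, and the dynamics grow at most linearly. Closed-loop solutions of this differential inclusion therefore exist for all time from every state \cite{filippov}. They form a causal controller, and our guarantees hold for all of them.

Let $\varsigma=1$ if $p(0)\ge0$, and $\varsigma=-1$ otherwise. The next theorem is the main result.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:sys} under Assumption~\ref{as:main}, with any initial pose.
\begin{itemize}
\item[(i)] Let $C\subseteq\B(0,\rad_0)$ be a guard set or the negative of one. Let $\Gamma$ be a Lipschitz tube with
\[
\rad(t)\ge\rad_0,\qquad \|\dot\cen\|-\dot\rad\le L\ \text{ a.e.},\qquad \dist(z(0),C)\le\rad(0)-\rad_0 .
\]
Then \eqref{eq:law} keeps $x(t)\in\Gamma(t)$ for all $t$ and all disturbances, so the T-RAS task is fulfilled if $\Gamma$ is an STT. In particular, $C=\varsigma\,C(\hat z(0))$ enforces every tube with $\|\dot\cen\|\le L$ and constant radius $\rad\ge R(z(0))$.
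\item[(ii)] Suppose that $0<\rad<\ell$, or that Assumption~\ref{as:sum} holds and $0<\rad<R(z(0))$. Then there is a finite $T$ such that no causal controller guarantees $\|x-\cen\|\le\rad$ on $[0,T]$ for all disturbances and all centres with $\|\dot\cen\|\le L$. This remains true if these signals are required to be $C^\infty$.
\end{itemize}
Hence, under Assumptions~\ref{as:main} and~\ref{as:sum}, the least radius in Problem~\ref{prob} is $R(z(0))$. Under Assumption~\ref{as:main} alone, its minimum over initial poses is $\ell$.
\end{theorem}

\begin{proof}
Step~1 proves (i). For (ii), Step~2 derives a tangency condition for the set of winning initial errors, Step~3 deduces $\rad\ge\ell$, and Step~4 shows that half of the winning set spans a guard set.

\medskip\noindent\textbf{Step 1: Confinement to the Tube.}
The point $y=\proj_Cz$ maximizes $N\cdot y$ over $C$, and $z\times N=y\times N$. Lemma~\ref{lem:guard}(a) holds also for the negative of a guard set, because $\sigma$ is even in each argument. With \eqref{eq:key} it gives
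\begin{equation}\label{eq:lyap}
\tfrac{d}{dt}\tfrac12\|N\|^2=N\cdot\dot z\le(\|w\|-W)\|N\|\le(\|\dot\cen\|-L)\|N\| .
\end{equation}
The function $\|N\|-\rad(t)+\rad_0$ starts nonpositive. Where it is positive we have $N\ne0$, so its derivative is at most $\|\dot\cen\|-L-\dot\rad\le0$. It thus stays nonpositive, and $\|z\|\le\rad_0+\|N\|\le\rad(t)$. The last claim of (i) follows from Theorem~\ref{thm:guard}, since $z(0)\in\varsigma\,C(\hat z(0))$.

\medskip\noindent\textbf{Step 2: Tangency Condition.}
Call $(\dot\cen,d,s)$ a \emph{test signal} if it obeys the bounds, is $C^\infty$, and vanishes near $t=0$. Let $K_T$ be the set of initial errors from which some causal controller keeps $\|z\|\le\rad$ on $[0,T]$ for all test signals. It is well defined by invariance under rigid motions. Put
\[
K=\bigcap_{T>0}\overline{K_T}\ \subseteq\ \B(0,\rad).
\]
Reflection of the plane, and the substitution $(\theta,v,s_v)\mapsto(\theta+\pi,-v,-s_v)$, show that the compact set $K$ is symmetric about both axes. If no $T$ as in (ii) exists, then $z(0)\in K$. We assume this and contradict the hypothesis on $\rad$.

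We claim that if a smooth function $\varphi$ attains its maximum over $K$ at $y$, and $N=\nabla\varphi(y)\ne0$, then
\begin{equation}\label{eq:tan}
\tilde\sigma(N_1,y\times N)\ge W\|N\| .
\end{equation}
Choose $y^j\in K_j$ with $y^j\to y$, and take $\theta(0)=0$. Let $\nu=N/\|N\|$, and let $s^*$ minimize $(N_1,y\times N)\cdot s$ over $\Dc$. For $0<\varepsilon<1$, choose a smooth $\chi$ with values in $[0,1]$, compact support in $(0,\varepsilon)$ and integral at least $\varepsilon-\varepsilon^2$. Apply the test signal
\[
\dot\cen=L\chi\nu,\qquad d=-D\chi\nu,\qquad s=\chi s^*
\]
to the winning controller for $y^j$, and let $z^j$ be a resulting trajectory.

Appending any test signal at time $\varepsilon$ gives another test signal. The assigned commands that continue $z^j|_{[0,\varepsilon]}$ therefore form a causal controller, which shows that $z^j(\varepsilon)\in K_{j-\varepsilon}$. So a limit point $y^\varepsilon$ of $z^j(\varepsilon)$ lies in $K$. On $[0,\varepsilon]$, both $\theta$ and $z^j-y^j$ are $O(\varepsilon)$, uniformly in $j$. Thus $\|y^\varepsilon-y\|=O(\varepsilon)$, and integration of \eqref{eq:err} gives
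\[
0\ge\varphi(y^\varepsilon)-\varphi(y)\ge\varepsilon\bigl(W\|N\|-\tilde\sigma(N_1,y\times N)\bigr)-O(\varepsilon^2).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves \eqref{eq:tan}.

\medskip\noindent\textbf{Step 3: The Bound $\rad\ge\ell$.}
For $\lambda>0$, let $y$ maximize $\frac12\|y+\lambda e_2\|^2$ over $K$. By symmetry we may take $y\in Q$. Here $N=y+\lambda e_2$ and $y\times N=\lambda y_1$, so \eqref{eq:tan} yields $y_1\tilde\sigma(1,\lambda)\ge W\sqrt{y_1^2+\lambda^2}$. Therefore $0<y_1\le\rad$ and
\[
\tilde\sigma(1,\lambda)\ge W\sqrt{1+\lambda^2/\rad^2}.
\]
The right side is the support function of the ellipse $\mathcal E=\{v^2+\rad^2\omega^2\le W^2\}$ at $(1,\lambda)$. Symmetry, homogeneity and continuity give $\sigma_{\mathcal E}+\sigma_\Dc\le\sigma_\Ac$ everywhere. Hence $\mathcal E\subseteq\Ac_0$, and $\rad\ge\ell$ by \eqref{eq:ell}.

\medskip\noindent\textbf{Step 4: The Bound $\rad\ge R(z(0))$.}
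Now let Assumption~\ref{as:sum} hold, so that $\tilde\sigma=\sigma$. Put $K^+=\{y\in K:y_1\ge0\}$. We show that for each $|\gamma|<\beta$, some maximizer of $n_\gamma\cdot y$ over $K^+$ lies in $P_\gamma$.

\emph{Case 1: $\gamma\le0$.} By symmetry, every maximizer $y$ over $K^+$ is a maximizer over $K$. Then \eqref{eq:tan} and \eqref{eq:g} give
\begin{equation}\label{eq:abs}
|m_\gamma\cdot y|\ge g(\gamma)>0 .
\end{equation}
Suppose that $m_\gamma\cdot y<0$. Then $\gamma<0$, and increasing $\gamma$ slightly increases $n_\gamma\cdot y$. So a pair $(\gamma^*,y^*)$ that maximizes $n_{\gamma^*}\cdot y^*$ over $[\gamma,0]\times K^+$ has $\gamma^*>\gamma$. If $\gamma^*<0$, stationarity gives $m_{\gamma^*}\cdot y^*=0$. If $\gamma^*=0$, the one-sided condition gives $y_1^*\le0$, so again $m_{\gamma^*}\cdot y^*=0$. This contradicts \eqref{eq:abs} at $\gamma^*$. Hence $y\in P_\gamma$.

\emph{Case 2: $\gamma>0$.} For $\eta>0$, maximize $y_2\cos\gamma-\sqrt{y_1^2+\eta^2}\,\sin\gamma$ over $K$, taking the maximizer in $Q$. The gradient there is $N=(-\vartheta\sin\gamma,\cos\gamma)$, with $\vartheta=y_1/\sqrt{y_1^2+\eta^2}\in[0,1]$. Let $\eta\to0$ along a sequence for which $y$ and $\vartheta$ converge. The limit $y\in Q$ maximizes $n_\gamma\cdot y$ over $K^+$, and \eqref{eq:tan} passes to the limit.

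In the limit, either $\vartheta=1$ or $y_1=0$. In both cases $(N_1,y\times N)=\vartheta\,(-\sin\gamma,m_\gamma\cdot y)$. Since $\|N\|\ge\vartheta$ and $N\ne0$, inequality \eqref{eq:tan} gives $\sigma(\sin\gamma,m_\gamma\cdot y)\ge W$. As $m_\gamma\cdot y\ge0$, we get $y\in P_\gamma$ from \eqref{eq:g}.

Because $\ell e_1$ lies in every $P_\gamma$, the convex hull of $K^+\cup\{\ell e_1\}$ is a guard set. It contains $\hat z(0)$, and by Step~3 it lies in $\B(0,\rad)$. Theorem~\ref{thm:guard} gives $\rad\ge R(z(0))$, which completes the proof.
\end{proof}

The law \eqref{eq:law} is discontinuous. Any positive excess radius allows a continuous law.

\begin{corollary}
For each constant $\rad>R(z(0))$, there is a locally Lipschitz $\Ac$-valued feedback that guarantees $\|x-\cen\|\le\rad$ for all time whenever $\|\dot\cen\|\le L$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:sweep} and \eqref{eq:ell}, $R$ is continuous in $W$. Choose $\kappa\in(0,V-W)$ such that the radius $R^+$ of $z(0)$, computed with $W+\kappa$, is less than $\rad$. Build $C=\varsigma\,C(\hat z(0))$ with $W+\kappa$, and use
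\[
u=\proj_\Ac\bigl((N_1,z\times N)/\varepsilon\bigr).
\]
This command maximizes $(N_1,z\times N)\cdot u-\frac\varepsilon2\|u\|^2$ over $\Ac$. With $M=\max_\Ac\|u\|$, the calculation \eqref{eq:lyap} becomes $\frac{d}{dt}\frac12\|N\|^2\le-\kappa\|N\|+\frac\varepsilon2M^2$. Since $N(0)=0$, we obtain $\|z\|\le R^++\varepsilon M^2/(2\kappa)$. This is at most $\rad$ for small $\varepsilon$.
\end{proof}

In the two standard models, no set has to be computed. With $C=\{\varsigma\ell e_1\}$, the law \eqref{eq:law} reads
\begin{equation}\label{eq:relay}
\begin{aligned}
\text{(W)}\quad&u_R\in\bar u\Sgn(p-\varsigma\ell+\varsigma q\tan\beta),&\quad&u_L\in\bar u\Sgn(p-\varsigma\ell-\varsigma q\tan\beta),\\
\text{(B)}\quad&v\in V\Sgn(p-\varsigma\ell),&&\omega\in\bar\omega\Sgn(\varsigma q).
\end{aligned}
\end{equation}
The usual look-ahead estimate, which follows from \eqref{eq:lyap}, bounds its error by $\ell+\|\hat z(0)-\ell e_1\|$. In fact the law attains the optimum.

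\begin{theorem}\label{thm:relay}
In models (W) and (B), with $0<W<V$ and $\|\dot\cen\|\le L$, every solution under \eqref{eq:relay} satisfies
\[
\|x(t)-\cen(t)\|\le R(z(t))\le R(z(0))\qquad\text{for all }t\ge0 .
\]
Thus \eqref{eq:relay} solves Problem~\ref{prob} from every initial pose.
\end{theorem}

\begin{proof}
By symmetry, take $\varsigma=1$. The command maximizes $(p-\ell,\ell q)\cdot u$, so
\[
\ell\dot p=(p-\ell,\ell q)\cdot(u+s)-p(v+s_v)+\ell w_1\ge\ell(V-W)-O(|p|).
\]
Hence $p(t)>0$ for $t>0$. Since $R$ is Lipschitz, it remains to show that $\frac{d}{dt}R(z)\le0$ almost everywhere.

\emph{Case 1: $z$ lies on a switching line of \eqref{eq:relay} or on the axis $q=0$.} All these lines pass through $\ell e_1$. At almost every such time, $\dot z$ is parallel to the line, and it is zero if $z=\ell e_1$. By \eqref{eq:lyap}, $(z-\ell e_1)\cdot\dot z\le0$. Monotonicity along rays (Theorem~\ref{thm:guard}) gives the claim.

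\emph{Case 2: $z$ lies on none of these lines.} By symmetry, take $q>0$. In model (W) the switching lines are $m_{\pm\beta}\cdot z=a$. For each region, the table lists the command and a function $\varphi$ with unit gradient $G$. The last column uses \eqref{eq:grad}.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
&Region&$(v,\omega)$&$\varphi$&$(G_1,z\times G)$\\
\midrule
(W)&$m_{-\beta}\cdot z>a$&$(\bar u,0)$&$\|z\|$&$(A,0)$, $A\ge\sin\beta$\\
(W)&$m_{-\beta}\cdot z<a<m_\beta\cdot z$&$(0,\bar u/b)$&$I_a(z)$&$(-\sin\gamma,a)$, $|\gamma|\le\beta$\\
(W)&$m_\beta\cdot z<a$&$(-\bar u,0)$&$n_\beta\cdot z$&$(-\sin\beta,B)$, $0\le B\le a$\\
(B)&$p>\ell$, $m_{-\beta}\cdot z\ge0$&$(V,\bar\omega)$&$\|z\|$&$(A,0)$, $A\ge\sin\beta$\\
(B)&$p>\ell$, $m_{-\beta}\cdot z\le0$&$(V,\bar\omega)$&$I_\ell(z-ke_2)$&$(-\sin\gamma,g(\gamma))$, $-\beta\le\gamma\le0$\\
(B)&$p<\ell$&$(-V,\bar\omega)$&$I_\ell(z+ke_2)$&$(-\sin\gamma,g(\gamma))$, $0\le\gamma\le\beta$\\
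\bottomrule
\end{tabular}
\end{center}
In every row the command maximizes $(G_1,z\times G)\cdot u$ over $\Ac$, and $\sigma(G_1,z\times G)\ge W$. Thus $\dot\varphi\le0$ by \eqref{eq:key}.

In every row, $R$ is also a nondecreasing Lipschitz function of $\varphi$. In rows 1, 2, 4 and 5 this is read off from \eqref{eq:RW} and \eqref{eq:RB}. Rows 4 and 5 have the same gradient $n_{-\beta}$ on their common boundary, so $R$ is $C^1$ across it. In rows 3 and 6 we have $R(z)=R(Y)$, where $Y$ lies on the ray from $\ell e_1$ in direction $n_\beta$ or $e_2$, respectively. The distance $\|Y-\ell e_1\|$ equals $\varphi(z)$ plus a constant, so monotonicity along rays applies. Therefore $\frac{d}{dt}R(z)\le0$.
\end{proof}

\begin{remark}
The setting of \cite{source} is recovered for every heading and every position strictly inside the initial disc. For fixed $W$ and $\Dc$, the length $\ell$ tends to zero as $\Ac$ is scaled up. Theorem~\ref{thm:main}(i) applies with $C=\{\ell e_1\}$ and $\rad_0=\ell$ once $\ell<\inf_t\rad(t)$ and $2\ell<\rad(0)-\|z(0)\|$. If the inputs are unlimited and the disturbance bounds are unknown, fix such an $\ell$ and use the standard funnel gain
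\[
u=\frac{(p-\ell,\ \ell q)}{(\rad-\ell)^2-\|N\|^2},\qquad N=z-\ell e_1 .
\]
By \eqref{eq:err}, $\frac{d}{dt}\|N\|\to-\infty$ as $\|N\|$ approaches $\rad-\ell$, so the robot stays in the tube.
\end{remark}

\section{Case Studies}
The values below are evaluations of the formulas above, not simulation results.

\subsection{Wheel-Speed Limits}
In model (W), the least radius over all poses and the least radius for a start at the tube centre are
\[
\ell=\frac{bW}{\sqrt{V^2-W^2}},\qquad R(0)=b\sin\beta\,\sqrt{1+\max\{2\beta,\tan\beta\}^2}.
\]
A tube of constant radius $\rad$ can therefore be guaranteed from some pose exactly when
\[
L+D\le\frac{V\rad}{\sqrt{b^2+\rad^2}} .
\]
This is a speed constraint that can be added to the tube synthesis of \cite{source}.

\subsection{Heading Disturbance and a Turn-Rate Cap}
Let the wheel speeds be limited by $\bar u$ and the turn rate by $\bar\omega$, with the disturbance model of \cite{source}. Then $\Ac_0=\{|v|+b|\omega|\le\bar u-bD_\theta,\ |\omega|\le\bar\omega-D_\theta\}$. Assumption~\ref{as:sum} can fail here, but the least radius over all poses is still exactly
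\[
\ell=\max\Bigl\{\frac{bW}{\sqrt{(\bar u-bD_\theta)^2-W^2}},\ \frac{W}{\bar\omega-D_\theta}\Bigr\}.
\]

\noindent\textbf{Comparison:} Table~\ref{tab} compares $R$ with the look-ahead estimate for $W=V/2$. For a start at the centre, that estimate exceeds the required radius by about $60\%$ in model (W) and $94\%$ in model (B).

\begin{table}[h]
\centering
\caption{Radii for $W=V/2$, in units of $b$ for (W) and of $V/\Omega$ for (B).}\label{tab}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Model (W)}&\multicolumn{2}{c}{Model (B)}\\
$z(0)$&Exact $R$&Look-ahead&Exact $R$&Look-ahead\\
\midrule
$\ell e_1$&0.577&0.577&0.500&0.500\\
$(0,0)$&0.724&1.155&0.516&1.000\\
$(0,1)$&1.477&1.732&1.191&1.618\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
Under Assumptions~\ref{as:main} and~\ref{as:sum}, we found for every initial pose the least constant tube radius that a velocity-limited differential-drive robot can guarantee for all time, together with a feedback that attains it. The radius is explicit for polygonal limits, and two relays suffice in the standard actuator models. For varying radii our condition is only sufficient. The lower bound does not exclude narrower tubes when the deadline is short or when a moving centre is known in advance. These cases, and robots that cannot reverse, are left for future work.

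\end{document}
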